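# $k$-Submodular Bandits with a Floor on the Number of Assigned Elements

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well a $k$-submodular bandit learner can do when every action must assign a type to at least a fraction $\theta\in(0,1)$ of the elements. Such a floor leaves the optimum unchanged and restricts only exploration. The best ratio $\alpha$ that admits sublinear $\alpha$-regret, with polynomial dependence on the number of elements, is within $1/k$ of

$$\alpha^*(\theta)=\frac{1+\theta}{2\,(1-\ln(1-\theta))}.$$

This holds for (i) monotone functions, (ii) non-monotone functions with $k\ge4$, and (iii) monotone functions under general matroid constraints, where the floor is a fraction of the rank. Our algorithms use only full-bandit feedback, and our lower bound holds even without noise. We also show that every such floor lowers the best ratio strictly below $k/(2k-1)$, the optimal monotone ratio without a floor.

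## 1 INTRODUCTION

Suppose an operator runs $n$ monitoring sites and chooses one of $k$ sensor types for each site every day. Only the total quality of the day's measurements is observed. To find out what a sensor contributes, the operator would like to switch most other sites off. A service agreement, however, requires 90% of the sites to be active every day. How much does this requirement cost?

Without the agreement, this is the $k$-submodular combinatorial multi-armed bandit (CMAB) problem of Nie, Aggarwal and Quinn (2024). Their learners build a solution from the empty assignment, so they begin by playing single elements. The effect is visible in their experiments: the baselines always spend the whole budget, while the proposed learner spends thousands of rounds on smaller actions.

A lower limit on the size of an action, which we call a *floor*, does not affect the optimum, because some optimal solution assigns every element. It only hides the values of small assignments. For monotone rewards, one can respect a floor by freezing a random fraction $\theta$ of the elements and running greedy on the rest. This guarantees the ratio $(1-\theta)/2$. We show that the true loss is quadratic for small $\theta$, and that the ratio decays only logarithmically as $\theta\to1$.

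| $\theta$ | 0 | 0.25 | 0.5 | 0.75 | 0.9 | 0.99 |
|---|---|---|---|---|---|---|
| $(1-\theta)/2$ | 0.5 | 0.375 | 0.25 | 0.125 | 0.05 | 0.005 |
| $\alpha^*(\theta)$ | 0.5 | 0.485 | 0.443 | 0.367 | 0.288 | 0.178 |

**Our Contributions:** The ratios below are limits for large instances with $\theta$ fixed. Exact finite expressions appear in Section 2.4.

- For non-monotone rewards with $k\ge4$, we obtain the ratio $\alpha^*(\theta)$ with regret $\tilde O(n^{2/3}k^{1/3}T^{2/3})$.
- For monotone rewards with $k\ge2$, we obtain the same regret at the larger ratio
$$\frac{k}{2k-1}\cdot\frac{1-1/k+\theta}{1-1/k-\ln(1-\theta)}.$$
- For monotone rewards under a matroid of rank $M$, we obtain the ratio $\alpha^*(\theta)$ with regret $\tilde O(M(nk)^{1/4}T^{3/4})$.
- We prove that exceeding an explicit ratio $\bar\alpha_k(\theta)$ requires exponentially many rounds. This ratio is at most $\alpha^*(\theta)+1/k$ and is strictly less than $k/(2k-1)$.

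The usual analysis turns an optimal solution into the algorithm's solution one element at a time, and charges each loss to an observed marginal gain. With a floor, the first $\theta n$ of these gains cannot be observed. We instead track the average marginal value of the optimal assignments that remain, and bound how fast it can decay below the floor. Our hard instance makes it decay at this rate.

**Remark 1.1.** The phenomenon is specific to $k$-submodularity. Some rewards, such as $k$-topic influence spread, are restrictions of a monotone submodular function on element-type pairs. For these, local search among complete assignments already gives ratio $1/2$ (Fisher et al., 1978), whatever the floor.

**Related works:**

*Offline $k$-submodular maximization.* Iwata et al. (2016) obtained the ratios $k/(2k-1)$ for monotone and $1/2$ for non-monotone functions. Chen (2026) proved that $k/(2k-1)$ is optimal for every $k\ge2$. Aggarwal (2026) attained it, up to an arbitrarily small loss, for non-monotone functions with $k\ge5$. Sakaue (2017) obtained $1/2$ for monotone functions under a matroid constraint. These results allow small assignments to be queried. For ordinary submodular objectives, the effect of restricting where queries may be made is studied in arXiv:2612.41940. We know of no published threshold for $k$-submodular functions under a floor $0<\theta<1$.

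*$k$-submodular CMAB.* With full-bandit feedback and no constraints, Nie et al. (2024) obtained regret $\tilde O(nk^{1/3}T^{2/3})$ at the ratios of Iwata et al. Soma (2019) and Aggarwal (2026) obtained $\sqrt T$ regret with stronger feedback. Bandits with matroid constraints are also treated in arXiv:2612.26992.

*Techniques.* We run one online learner per element, as Soma (2019) does. Our rules are variants of the block rules of Aggarwal (2026), and we use his description of the dual cone of pairwise monotone vectors. The matroid algorithm is a non-oblivious local search in the style of Filmus and Ward (2014). The lower bound uses the symmetry method (Feige et al., 2011; Vondrák, 2013) with the planted assignment of Iwata et al. (2016). The new ingredients are Lemma 3.3 and the matching construction below the floor.

## 2 BACKGROUND

### 2.1 $k$-Submodular Functions

Let $|V|=n$ and $k\ge2$. An *assignment* is a vector $\boldsymbol x\in\{0,1,\dots,k\}^V$, where $0$ means unassigned. Its *support* $\operatorname{supp}(\boldsymbol x)$ is the set of assigned elements, and $\boldsymbol x|_R$ is its restriction to $R\subseteq V$. For an unassigned element $e$, let $\Delta_{e,i}f(\boldsymbol x)$ be the gain from giving $e$ type $i$.

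We use the characterization of Ward and Živný (2016). A function $f$ is $k$-submodular if and only if it has the following two properties.

- **Orthant submodularity:** $\Delta_{e,i}f(\boldsymbol x)$ does not increase when further elements other than $e$ are assigned.
- **Pairwise monotonicity:** every vector $(\Delta_{e,i}f(\boldsymbol x))_{i\in[k]}$ lies in the convex cone $\mathcal C_{\rm pair}=\{y\in\mathbb R^k: y_i+y_j\ge0\text{ for all } i\ne j\}$.

The function is *monotone* if these vectors lie in $\mathbb R^k_+$. Pairwise monotonicity implies that some maximizer assigns every element. Under a matroid constraint, the support must be independent, and a monotone function has a maximizer supported on a basis.

We write $u_+=\max\{u,0\}$ and $H_n=\sum_{j=1}^n1/j$.

### 2.2 CMAB

A sequence of $k$-submodular functions $f_1,\dots,f_T$ with values in $[0,1]$ is fixed in advance. In round $t$, the learner plays a feasible assignment $\boldsymbol a_t$. It observes only a reward $Y_t\in[0,1]$ with conditional mean $f_t(\boldsymbol a_t)$. The $\alpha$-regret is

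$$\alpha\max_{\boldsymbol o\text{ feasible}}\sum_{t=1}^Tf_t(\boldsymbol o)-\mathbb E\sum_{t=1}^Tf_t(\boldsymbol a_t).$$

The *stochastic* setting is the case $f_t=f$ for all $t$.

### 2.3 Problem Statement

Let $M$ be the rank of the matroid, with $M=n$ if there is none. A learner *respects the floor* $\ell$ if $|\operatorname{supp}(\boldsymbol a_t)|\ge\ell$ in every round.

Fix $k$ and $\theta\in(0,1)$, and let $\ell=\lceil\theta M\rceil$. The *threshold* of a class of stochastic instances is the supremum of the ratios $\alpha$ with the following property. For some constant $\beta<1$, a learner respecting the floor has $\alpha$-regret at most $\operatorname{poly}(n)\,T^{\beta}$, for all $T$ and all instances with $M$ sufficiently large.

**Theorem 2.1.** *For each class below, the threshold lies in $[\alpha^*(\theta),\,\alpha^*(\theta)+1/k]$ and is strictly less than $k/(2k-1)$:*

1. *monotone functions with $k\ge2$;*
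2. *functions that need not be monotone, with $k\ge4$;*
3. *monotone functions with $k\ge2$ under arbitrary matroid constraints.*

The lower bounds on the threshold are Corollaries 3.5 and 4.2 and Theorem 5.1. The upper bounds follow from Theorem 6.1 and Lemma 6.2, because the hard instances belong to all three classes.

### 2.4 Parameters

In the algorithms, $0\le\ell<n$ is any integer, $r=n-\ell$, and $\theta=\ell/n$. For $c\in(0,1]$, define

$$L=\sum_{j=r}^{n-1}\frac1j,\qquad \alpha=\alpha_c(n,\ell)=\frac{c+\theta}{(1+c)(c+L)},\qquad \sigma=1-\frac{(1-\theta)(c+L)}{c+\theta}.$$

The sum $L$ has $\ell$ terms between $1/n$ and $1/r$, so $\theta\le L\le\theta/(1-\theta)$. Hence $0\le\sigma\le\theta$ and $\alpha\le1$. Substitution gives

$$L+c\sigma=\frac\theta\alpha,\qquad (1+c)(1-\sigma)=\frac{1-\theta}\alpha. \tag{1}$$

Let $\nu$ be the distribution that returns $\ell$ with probability $\sigma$, and otherwise returns a uniform element of $\{\ell,\dots,n-1\}$.

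If $n\to\infty$ and $\ell/n\to\theta<1$, then $L\to-\ln(1-\theta)$ and $\alpha_1(n,\ell)\to\alpha^*(\theta)$.

## 3 Non-monotone Functions without Further Constraints

### 3.1 Algorithm

Each element keeps exponential weights over the $k$ types. A *rule* converts these weights into the distribution from which its type is drawn.

**Definition 3.1.** Let $\mathcal C$ be $\mathcal C_{\rm pair}$ or $\mathbb R^k_+$. A *$c$-rule* for $\mathcal C$ maps each positive probability vector $\lambda\in\mathbb R^k$ to a positive probability vector $p$ and a vector $m\in[0,1]^k$ such that, for all $y\in\mathcal C$,

$$\langle p,y\rangle\ge m_i\,(y_i)_+\quad\text{for every } i, \tag{R1}$$

$$\sum_i\lambda_i(1-m_i)\,y_i\le c\,\langle p,y\rangle. \tag{R2}$$

**Proposition 3.2.** *For $k\ge4$, there is a $1$-rule for $\mathcal C_{\rm pair}$.*

The rule caps the largest weight at $1/2$ and splits the excess between the types with the third and fourth largest weights. Appendix A.1 verifies it.

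---

**Algorithm 1: Learning above a floor**

**Input:** floor $\ell$, a $c$-rule, exploration rate $\gamma$, step size $\eta$.

Initialize $\lambda_e$ to the uniform distribution for each $e\in V$. In each round:

1. For each $e$, obtain $(p_e,m_e)$ from $\lambda_e$ by the rule, and draw $\boldsymbol s(e)\sim p_e$ independently.
2. With probability $1-\gamma$, play $\boldsymbol s$ and set $W_{e,i}=0$ for all $e,i$.
3. Otherwise, draw $b\sim\nu$, a fair bit $\xi$, and a uniform set $R\subseteq V$ of size $b+\xi$. Play $\boldsymbol s|_R$, observe $Y$, and set
$$W_{e,i}=\frac{2n}{\gamma}\left[\frac{\xi\,\mathbf 1\{e\in R,\ \boldsymbol s(e)=i\}\,(1-Y)}{(b+1)\,p_{e,i}}+\frac{(1-\xi)\,\mathbf 1\{e\notin R\}\,Y}{n-b}\right].$$
4. Set $w_{e,i}=m_{e,i}+(1-m_{e,i})W_{e,i}$. Multiply $\lambda_{e,i}$ by $\exp(-\eta w_{e,i})$ and renormalize each $\lambda_e$.

---

Every action assigns at least $\ell$ elements.

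### 3.2 Approximation Guarantee

Fix a nonnegative $k$-submodular function $f$ whose marginal vectors lie in $\mathcal C$. Fix also a complete assignment $\boldsymbol o$, and pairs $(p_e,m_e)$ satisfying (R1). In this subsection, $p_e$ may have zero entries.

For $b+h\le n$, choose disjoint uniformly random sets of $b$ and $h$ elements. Give each element $e$ of the first set an independent type drawn from $p_e$. Give each element of the second set its type in $\boldsymbol o$. Let $G(b,h)$ be the expected value of $f$ at the resulting assignment. In particular, $G(n,0)=\mathbb Ef(\boldsymbol s)$ and $G(0,n)=f(\boldsymbol o)$.

For $b+h\le n-1$, perform the same experiment on $V\setminus\{e\}$, and let $y_e(b,h)\in\mathcal C$ be the expected marginal vector of $e$. By orthant submodularity, it is coordinatewise nonincreasing in both $b$ and $h$. Put $\bar y_e=\mathbb E_{b\sim\nu}\,y_e(b,0)$. This vector depends only on assignments that respect the floor.

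**Lemma 3.3.** *For $c\in(0,1]$ and $\alpha=\alpha_c(n,\ell)$,*

$$\alpha f(\boldsymbol o)\le G(n,0)+\alpha\sum_{e\in V}\Big[(1-m_{e,\boldsymbol o(e)})\,\bar y_{e,\boldsymbol o(e)}-c\,\langle p_e,\bar y_e\rangle\Big].$$

*Proof.* Write $\mu_e=m_{e,\boldsymbol o(e)}$ and $\phi_e(b,h)=y_{e,\boldsymbol o(e)}(b,h)$, and define

$$g(b)=\sum_e\langle p_e,y_e(b,0)\rangle,\qquad d(b)=\sum_e(1-\mu_e)\phi_e(b,0)-c\,g(b).$$

The sequence $g$ is nonincreasing, and the sum in the lemma equals $\mathbb E_{b\sim\nu}\,d(b)$. Choosing the added element first, uniformly at random, gives

$$n[G(b,h+1)-G(b,h)]=\sum_e\phi_e(b,h),\qquad n[G(b+1,h)-G(b,h)]=\sum_e\langle p_e,y_e(b,h)\rangle. \tag{2}$$

For $b<n$, let

$$\Psi(b)=\frac{n\,[G(b,n-b)-G(b,0)]}{n-b}=\frac1{n-b}\sum_{h=0}^{n-b-1}\sum_e\phi_e(b,h),$$

and set $\Psi(n)=0$. Thus $\Psi(0)=f(\boldsymbol o)-f(\mathbf 0)$.

The function $\chi_e(u)=u-\mu_eu_+$ is nondecreasing and is at most $(1-\mu_e)u$. Therefore, for every $h\le n-b-1$,

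$$\sum_e\chi_e(\phi_e(b,h))\le\sum_e(1-\mu_e)\phi_e(b,0)=c\,g(b)+d(b). \tag{3}$$

With $j=n-b$, equations (2) and (R1) give

$$\begin{aligned}
j\Psi(b)-(j-1)\Psi(b+1)&=g(b)+\sum_e\big[\phi_e(b,j-1)-\langle p_e,y_e(b,j-1)\rangle\big]\\
&\le g(b)+\sum_e\chi_e(\phi_e(b,j-1)).
\end{aligned} \tag{4}$$

Let $g_{\rm lo}$ be the average of $g(b)$ over $b<\ell$, and $g_{\rm hi}$ its average over $\ell\le b<n$. If $\ell=0$, put $g_{\rm lo}=g(0)$. By (2),

$$G(n,0)-f(\mathbf 0)=\theta g_{\rm lo}+(1-\theta)g_{\rm hi}. \tag{5}$$

**Step 1: above the floor.** Sum (4) over $b=\ell,\dots,n-1$ and apply (3). The left side telescopes to $r\Psi(\ell)$, so

$$\Psi(\ell)\le(1+c)\,g_{\rm hi}+\frac1r\sum_{b=\ell}^{n-1}d(b). \tag{6}$$

**Step 2: at the floor.** Define

$$Z=\frac1r\sum_{h=0}^{r-1}\sum_e\mu_e\,\phi_e(\ell,h)_+\ \ge 0.$$

By (3) and $g(\ell)\le g_{\rm lo}$,

$$\Psi(\ell)-Z=\frac1r\sum_{h=0}^{r-1}\sum_e\chi_e(\phi_e(\ell,h))\le c\,g_{\rm lo}+d(\ell). \tag{7}$$

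**Step 3: below the floor.** Let $b<\ell$, so that $j=n-b>r$. Since $\chi_e(\phi_e(b,h))$ is nonincreasing in $h$,

$$\begin{aligned}
\sum_e\chi_e(\phi_e(b,j-1))&\le\frac1j\sum_{h=0}^{j-1}\sum_e\chi_e(\phi_e(b,h))\\
&=\Psi(b)-\frac1j\sum_{h=0}^{j-1}\sum_e\mu_e\,\phi_e(b,h)_+\ \le\ \Psi(b)-\frac rjZ.
\end{aligned}$$

The last inequality keeps only the terms with $h<r$ and uses $\phi_e(b,h)\ge\phi_e(\ell,h)$. Substituting into (4) yields

$$\Psi(b)-\Psi(b+1)\le\frac{g(b)}{j-1}-\frac{rZ}{j(j-1)}.$$

We sum this over $b<\ell$. The coefficients of $Z$ add up to $r(1/r-1/n)=\theta$. The weights $1/(j-1)$ increase with $b$ and add up to $L$, while $g(b)$ is nonincreasing. Chebyshev's sum inequality therefore gives

$$\Psi(0)\le L\,g_{\rm lo}+\Psi(\ell)-\theta Z. \tag{8}$$

**Step 4: combining the bounds.** Since $Z\ge0$ and $\sigma\le\theta$,

$$\Psi(\ell)-\theta Z\le\sigma\,(\Psi(\ell)-Z)+(1-\sigma)\Psi(\ell).$$

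Applying (6), (7) and (8), we obtain

$$f(\boldsymbol o)-f(\mathbf 0)\le(L+c\sigma)\,g_{\rm lo}+(1+c)(1-\sigma)\,g_{\rm hi}+\mathbb E_{b\sim\nu}\,d(b).$$

By (1) and (5), the first two terms on the right add up to $(G(n,0)-f(\mathbf 0))/\alpha$. Multiplying by $\alpha$ and using $(1-\alpha)f(\mathbf 0)\ge0$ proves the lemma. ∎

The term $Z$ is what lets non-monotone functions reach the same curve as monotone ones. Capping a probability at $1/2$ protects against negative marginal gains, but the learner then competes only with a fraction $1-\mu_e$ of the optimal type's gain. Step 3 recovers the missing fraction from the levels that are never observed.

### 3.3 Regret Bound

By (R2), each bracket in Lemma 3.3 is at most the one-round regret of that element's exponential weights. This gives the following theorem, proved in Appendix A.2.

**Theorem 3.4.** *Suppose the marginal vectors of every $f_t$ lie in $\mathcal C$, and Algorithm 1 uses a $c$-rule for $\mathcal C$. Set*

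$$D=kH_n+\frac nr,\qquad \gamma=\min\Big\{1,\Big(\frac{n^2D\ln k}{T}\Big)^{1/3}\Big\},\qquad \eta=\frac\alpha2\sqrt{\frac{\gamma\ln k}{DT}}.$$

*Then the $\alpha_c(n,\ell)$-regret is at most $5\,(n^2D\ln k)^{1/3}\,T^{2/3}$.*

**Corollary 3.5.** *For $k\ge4$ and rewards that need not be monotone, Algorithm 1 respects the floor $\ell$ and has $\alpha_1(n,\ell)$-regret*

$$\tilde O\Big(n^{2/3}\big(k+\tfrac1{1-\theta}\big)^{1/3}T^{2/3}\Big).$$

## 4 Monotone Functions without Further Constraints

For monotone rewards, only the rule changes.

**Proposition 4.1.** *For $k\ge2$, there is a $(1-1/k)$-rule for $\mathbb R^k_+$.*

*Proof.* Put $c=1-1/k$ and $m_i=\lambda_i/(\lambda_i+c)$. By concavity,

$$\sum_im_i\le k\cdot\frac{1/k}{1/k+c}=1.$$

Let $p_i=m_i+(1-\sum_jm_j)/k$. Then $p_i\ge m_i>0$, which gives (R1). Moreover, $\lambda_i(1-m_i)=c\,m_i\le c\,p_i$, which gives (R2). ∎

**Corollary 4.2.** *For monotone rewards and $k\ge2$, the regret bound of Corollary 3.5 holds at the ratio $\alpha_{1-1/k}(n,\ell)$.*

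The rule above is also a $1$-rule, so the ratio $\alpha_1(n,\ell)$ is attainable as well.

**Remark 4.3.** As $n\to\infty$, the ratio in Corollary 4.2 is $k/(2k-1)-O(\theta^2)$ for small $\theta$. At $\ell=0$, the two corollaries give exactly the ratios $1/2$ and $k/(2k-1)$ of Nie et al. (2024), with $n^{2/3}$ in place of $n$ in the regret.

## 5 Monotone Functions with Matroid Constraints

Let the matroid have rank $M>\ell$. Take the parameters of Section 2.4 with $c=1$ and with $M$ in place of $n$. Put

$$J=\mathbb E_{b\sim\nu}\frac{M}{b+1},\qquad \nu'(b)=\frac{M\,\nu(b)}{(b+1)J}.$$

For an assignment $\boldsymbol s$ supported on a basis, define $\Phi(\boldsymbol s)=\mathbb Ef(\boldsymbol s|_R)$. Here $b\sim\nu'$, and $R$ is a uniform subset of $\operatorname{supp}(\boldsymbol s)$ of size $b+1$. One feasible play that respects the floor gives an unbiased sample of $\Phi(\boldsymbol s)\in[0,1]$.

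A *neighbor* of $\boldsymbol s$ replaces one element-type pair by another, so that the support is again a basis. This includes changing the type of one element.

---

**Algorithm 2: Local search above a floor**

Set $\zeta=(nk/T)^{1/4}$ and start from any $\boldsymbol s$ supported on a basis.

1. Estimate $\Phi$ at $\boldsymbol s$ and at every neighbor, using $\lceil\zeta^{-2}\ln(2T)\rceil$ plays for each.
2. If some neighbor's estimate exceeds that of $\boldsymbol s$ by at least $3\zeta$, move to it and return to step 1.
3. Otherwise, play $\boldsymbol s$ in all remaining rounds.

---

**Theorem 5.1.** *For stochastic monotone rewards and $T\ge nk$, Algorithm 2 has $\alpha_1(M,\ell)$-regret $\tilde O(M(nk)^{1/4}T^{3/4})$.*

The proof is in Appendix A.3.

## 6 Hardness

In this section, fix $k\ge2$ and $\theta\in(0,1)$. Put $c=1-1/k$, $\rho=1-\theta$, and $\kappa=1/(1+c)=k/(2k-1)$. Define

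$$\Lambda=\ln\frac{1-\theta/k}{1-\theta},\qquad \bar\alpha_k(\theta)=\frac\theta k+\frac{c\theta+\kappa\rho}{1+\Lambda}.$$

**Theorem 6.1.** *For every $\varepsilon>0$, there is $\delta>0$ such that the following holds for all large $n$ and all $T\le e^{\delta^2n}$. For every learner that always assigns at least $\theta n$ elements, some nonnegative monotone $k$-submodular function with maximum $1$ limits its expected total reward to $(\bar\alpha_k(\theta)+\varepsilon)T$. This holds even when rewards are observed without noise.*

**Lemma 6.2.** *We have $\bar\alpha_k(\theta)\le\alpha^*(\theta)+1/k$ and $\bar\alpha_k(\theta)<k/(2k-1)$.*

The lemma is proved in Appendix A.4.

### 6.1 Construction

We hide a complete assignment $\boldsymbol o$. The reward depends on two numbers: the fraction $a$ of all elements assigned their type in $\boldsymbol o$, and the fraction $b$ assigned another type.

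Below the floor, wrong types reduce the marginal value of correct types as fast as monotonicity permits. The permitted rate is inversely proportional to the room left for correct types, which produces the logarithm. By the time the floor is reached, correct and wrong types have the same marginal value. Above the floor, the construction contributes the factor $\kappa$ known from Chen (2026).

For $0<\delta<\theta/k$, let

$$a_0=\frac\theta k-\delta,\qquad b_0=c\theta-\delta,\qquad \beta=\frac{\rho+2\delta}{\rho}.$$

Note that $1-a_0-b_0=\rho+2\delta$. Define

$$\omega(b)=1+\beta\ln\frac{1-a_0-b}{\rho+2\delta},\qquad \Omega=\omega(0),$$

$$u(t)=\min\Big\{1,\Big(\frac{1-t}\rho\Big)^{c}\Big\},\qquad U(t)=\int_0^tu(z)\,dz,\qquad \tau=\min\Big\{a+b,\ \frac{b+\delta}c\Big\}.$$

For $a\ge a_0$, $b\ge0$ and $a+b\le1$, set

$$K(a,b)=\begin{cases}\beta b+(a-a_0)\,\omega(b),&b\le b_0,\\[2pt](\beta-1)b_0-a_0+U(\tau)+(a+b-\tau)\,u(\tau),&b\ge b_0.\end{cases}$$

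At $b=b_0$ we have $\tau\le\theta$, and both expressions equal $\beta b_0+a-a_0$. Finally, on the triangle $\{a,b\ge0,\ a+b\le1\}$, set

$$F(a,b)=\Omega\min\{a,a_0\}+K\big(\max\{a,a_0\},\ \min\{b,1-a_0\}\big).$$

**Lemma 6.3.** *The function $F$ is continuous, and piecewise smooth along lines parallel to the axes. Both partial derivatives are nonnegative and nonincreasing in both variables. Moreover, $\partial_aF\le\Omega$, $\partial_bF\le\beta$, $F(0,0)=0$, and $F(1,0)=\Omega$.*

The proof is in Appendix A.5.

### 6.2 Proof of Theorem 6.1

As $\delta\to0$, we have $\beta\to1$ and $\Omega\to1+\Lambda>1$. Choose $\delta$ small enough that $\beta\le\Omega$. Then $0\le F\le\Omega$.

For $\boldsymbol o\in[k]^V$, let $f_{\boldsymbol o}(\boldsymbol x)=F(a,b)/\Omega$, where $a$ and $b$ are the fractions of correct and wrong types in $\boldsymbol x$. Every marginal gain is an integral of $\partial_aF/\Omega$ or $\partial_bF/\Omega$ over an interval of length $1/n$. By Lemma 6.3, $f_{\boldsymbol o}$ is monotone and orthant submodular, hence $k$-submodular. Its maximum is $f_{\boldsymbol o}(\boldsymbol o)=1$.

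Consider an assignment $\boldsymbol x$ with $t=a+b\ge\theta$, and call it *typical* if $|a-t/k|\le\delta$. In that case $a\ge a_0$ and $b\ge ct-\delta\ge b_0$, so $\tau=t$. Therefore

$$f_{\boldsymbol o}(\boldsymbol x)=v(t):=\frac{(\Omega-1)a_0+(\beta-1)b_0+U(t)}{\Omega},$$

which does not depend on $\boldsymbol o$. Since $U(1)=\theta+\kappa\rho$,

$$v(t)\le v(1)\ \longrightarrow\ \frac{\Lambda\theta/k+\theta+\kappa\rho}{1+\Lambda}=\bar\alpha_k(\theta)\qquad\text{as }\delta\to0.$$

Fix $\delta$ so that also $v(1)\le\bar\alpha_k(\theta)+\varepsilon/2$.

Draw $\boldsymbol o$ uniformly at random, and first run the learner with the rewards $v(|\operatorname{supp}(\boldsymbol x)|/n)$. Its actions in this run are independent of $\boldsymbol o$. By Hoeffding's inequality, each action is atypical with probability at most $2e^{-2\delta^2n}$. For large $n$, all $T$ actions are therefore typical except with probability at most $2e^{-\delta^2n}\le\varepsilon/2$.

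When all actions are typical, this run coincides with the run on $f_{\boldsymbol o}$ that uses the same random choices. The expected total reward on $f_{\boldsymbol o}$, averaged over $\boldsymbol o$, is thus at most $(\bar\alpha_k(\theta)+\varepsilon)T$. Some fixed $\boldsymbol o$ satisfies the same bound. ∎

## 7 Conclusion

A floor on the size of actions changes the approximation threshold of $k$-submodular bandits, although it does not change the optimum. We determined the threshold exactly in the limit of many types, and within $1/k$ for each $k$ covered by Theorem 2.1. The limiting curve is the same for monotone rewards, non-monotone rewards, and monotone rewards under general matroid constraints. The exact threshold for a fixed $k$ remains open, as does the non-monotone case with $k\in\{2,3\}$.

## A Missing Proofs

### A.1 Proof of Proposition 3.2

Call a nonnegative vector $v$ *balanced* if no coordinate exceeds half of its total. Then $\langle v,y\rangle\ge0$ for all $y\in\mathcal C_{\rm pair}$ (Aggarwal, 2026, Lemma 2). Indeed, if some $y_j$ is negative, all other coordinates of $y$ are at least $|y_j|$, and their weights add up to at least $v_j$.

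Order the types so that $\lambda_1\ge\dots\ge\lambda_k$. If $\lambda_1\le1/2$, take $p=\lambda$ and $m=0$. Then (R1) holds because $p$ is balanced, and (R2) is an equality.

Otherwise, put $z=\lambda_1-1/2$ and take

$$p=\big(\tfrac12,\ \lambda_2,\ \lambda_3+\tfrac z2,\ \lambda_4+\tfrac z2,\ \lambda_5,\dots,\lambda_k\big),\qquad m=\big(z/\lambda_1,\ 0,\dots,0\big).$$

The right side of (R2) exceeds the left side by $z(y_3+y_4)/2\ge0$.

The vector $p$ is balanced, so $\langle p,y\rangle\ge0$. For (R1), it remains to show that $v=p-m$ is balanced, since this gives $\langle p,y\rangle\ge m_1y_1$. We have $m_1\le1/2$, so $v\ge0$. Half of the total of $v$ is $(1-m_1)/2=1/(4\lambda_1)$, which is at least $1/4$. Finally,

$$v_1=\tfrac12-m_1\le\frac{1-m_1}2,\qquad v_2\le1-\lambda_1\le\frac1{4\lambda_1},\qquad v_j\le\frac{1-\lambda_1}2+\frac z2=\frac14\quad(j\ge3).$$

∎

### A.2 Proof of Theorem 3.4

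If $\gamma=1$, the claimed bound is at least $T$, so assume $\gamma<1$. Let $\boldsymbol o$ be a complete assignment maximizing $\sum_tf_t$. Condition on the history before round $t$, and use the notation of Section 3.2 for $f_t$.

**Mean of the losses.** Given $\xi=1$ and $e\in R$, the set $R\setminus\{e\}$ is a uniform $b$-subset of $V\setminus\{e\}$. The same is true given $\xi=0$ and $e\notin R$. Hence

$$\mathbb EW_{e,i}=1-\bar y_{e,i},\qquad \mathbb Ew_{e,i}=1-(1-m_{e,i})\,\bar y_{e,i}.$$

The expected reward in the round is at least $G(n,0)-\gamma$. Since $\bar y_e\in\mathcal C$, Lemma 3.3 and (R2) give

$$\alpha f_t(\boldsymbol o)-\mathbb Ef_t(\boldsymbol a_t)\le\gamma+\alpha\sum_e\mathbb E\big[\langle\lambda_e,w_e\rangle-w_{e,\boldsymbol o(e)}\big]. \tag{9}$$

**Second moment.** Let $J_+=\mathbb E_{b\sim\nu}\frac n{b+1}$ and $J_-=\mathbb E_{b\sim\nu}\frac n{n-b}$. By (1), the uniform part of $\nu$ gives each point mass $(1-\sigma)/r\le1/(\alpha n)$. Together with $\sigma\le\ell/n$, this gives

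$$J_+\le1+\frac{H_n}\alpha,\qquad J_-\le\frac nr+\frac{H_n}\alpha. \tag{10}$$

At most one term in the definition of $W_{e,i}$ is nonzero, so

$$\mathbb EW_{e,i}^2\le\frac2\gamma\Big(\frac{J_+}{p_{e,i}}+J_-\Big).$$

Convexity gives $w_{e,i}^2\le1+(1-m_{e,i})W_{e,i}^2$. Applying (R2) to a unit vector gives $\lambda_{e,i}(1-m_{e,i})\le p_{e,i}$. By (10), $\alpha(kJ_++J_-)\le3D$. Therefore

$$\mathbb E\sum_i\lambda_{e,i}w_{e,i}^2\le1+\frac2\gamma(kJ_++J_-)\le\frac{8D}{\alpha^2\gamma}.$$

**Summing over rounds.** For nonnegative losses $w^t$, exponential weights satisfy, for every type $i$,

$$\sum_t\big(\langle\lambda^t,w^t\rangle-w^t_i\big)\le\frac{\ln k}\eta+\frac\eta2\sum_t\sum_j\lambda^t_j(w^t_j)^2$$

(Bubeck and Cesa-Bianchi, 2012, proof of Theorem 3.1). Apply this to each element and sum (9) over $t$. The regret is at most

$$\gamma T+n\Big(\frac{\alpha\ln k}\eta+\frac{4\eta DT}{\alpha\gamma}\Big)=\gamma T+4n\sqrt{\frac{DT\ln k}\gamma}=5\,(n^2D\ln k)^{1/3}T^{2/3}.$$

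∎

### A.3 Proof of Theorem 5.1

By the Azuma–Hoeffding inequality and a union bound, all completed estimates have error at most $\zeta$, except with probability at most $1/T$. Assume this event.

Each move raises $\Phi$ by at least $\zeta$, and an assignment has at most $Mnk$ neighbors. The search therefore uses $\tilde O(Mnk/\zeta^3)$ rounds. If it stops at $\boldsymbol s$ before the horizon, then every neighbor $\boldsymbol s'$ satisfies $\Phi(\boldsymbol s')\le\Phi(\boldsymbol s)+5\zeta$.

Let $S=\operatorname{supp}(\boldsymbol s)$, and let $\boldsymbol o$ be an optimal assignment supported on a basis $O$. By Brualdi (1969), there is a bijection $\pi:S\to O$ that fixes $S\cap O$ and for which every set $(S\setminus\{e\})\cup\{\pi(e)\}$ is a basis.

Define a function $f'$ on $\{0,1,2\}^S$ as follows. Type $1$ at $e$ stands for the pair $(e,\boldsymbol s(e))$, and type $2$ stands for the pair $(\pi(e),\boldsymbol o(\pi(e)))$. The value of $f'$ is the value of $f$ at the resulting assignment. Different coordinates use different elements of $V$, so $f'$ is well defined, monotone and orthant submodular.

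Apply Lemma 3.3 to $f'$ with $p_e=(1,0)$, $m_e=0$ and $c=1$, comparing with the assignment that has type $2$ everywhere. Condition (R1) holds by monotonicity, and we obtain

$$\alpha f(\boldsymbol o)\le f(\boldsymbol s)+\alpha\sum_{e\in S}(\bar y_{e,2}-\bar y_{e,1}).$$

Let $\boldsymbol s^e$ be obtained from $\boldsymbol s$ by replacing the pair at $e$ with $(\pi(e),\boldsymbol o(\pi(e)))$. It is either $\boldsymbol s$ or a neighbor of $\boldsymbol s$. A uniform $(b+1)$-subset of $S$ contains $e$ with probability $(b+1)/M$. The definition of $\nu'$ thus gives

$$\bar y_{e,2}-\bar y_{e,1}=J\,\big(\Phi(\boldsymbol s^e)-\Phi(\boldsymbol s)\big)\le5J\zeta.$$

By (10), $\alpha J\le1+H_M$. Hence $f(\boldsymbol s)\ge\alpha f(\boldsymbol o)-5M(1+H_M)\zeta$.

Each search round contributes at most $1$ to the regret, and the failure event contributes at most $1$ in expectation. The total is $\tilde O(Mnk/\zeta^3+M\zeta T)$, and the choice of $\zeta$ gives the claim. ∎

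### A.4 Proof of Lemma 6.2

**First claim.** Bernoulli's inequality gives $1-\theta/k\ge\rho^{1/k}$. Hence $\Lambda\ge-c\ln\rho$ and $1+\Lambda\ge c\,(1-\ln\rho)$. Also, $\kappa\le(k+1)/(2k)=c/2+1/k$. It follows that

$$\bar\alpha_k(\theta)\le\frac\theta k+\frac{c\,(\theta+\rho/2)}{1+\Lambda}+\frac\rho k\le\alpha^*(\theta)+\frac1k.$$

**Second claim.** Since $1-\kappa=c\kappa$, the inequality $\bar\alpha_k(\theta)<\kappa$ is equivalent to $(\kappa-\theta/k)\Lambda>c\kappa\theta$. Put $z=1-(1+1/k)\theta/2$, which is positive.

For $x>y>0$ we have $\ln(x/y)>2(x-y)/(x+y)$. Taking $x=1-\theta/k$ and $y=1-\theta$ gives $\Lambda>c\theta/z$.

Moreover, $\kappa(k+1)\ge2$, because this is equivalent to $(k-1)(k-2)\ge0$. Hence $\kappa-\theta/k\ge\kappa z$. Multiplying the two bounds proves the claim. ∎

### A.5 Proof of Lemma 6.3

Continuity, piecewise smoothness, and the values $F(0,0)$ and $F(1,0)$ follow from the formulas. We check the derivatives.

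**The derivative in $a$.** We have

$$\partial_aF=\begin{cases}\Omega,&a<a_0,\\ \omega(b),&a>a_0,\ b\le b_0,\\ u(\tau),&a>a_0,\ b\ge b_0.\end{cases}$$

On $[0,b_0]$, the function $\omega$ decreases from $\Omega$ to $1$. The function $u$ is nonincreasing with values in $[0,1]$, and $\tau$ is nondecreasing in both variables. Hence $\partial_aF$ lies in $[0,\Omega]$ and is nonincreasing in both variables.

**The derivative in $b$.** There are three cases.

**Case 1:** $a\ge a_0$ and $b<b_0$. Here

$$\partial_bF=\beta\Big(1-\frac{a-a_0}{1-a_0-b}\Big).$$

This lies in $[0,\beta]$ because $a+b\le1$, and it is nonincreasing in both variables. As $b\uparrow b_0$, it tends to $(1-a-b_0)/\rho$.

**Case 2:** $a\ge a_0$ and $b>b_0$. Where $\tau=a+b$, we have $\partial_bF=u(a+b)$, which lies in $[0,1]$ and is nonincreasing in both variables.

Where $\tau=(b+\delta)/c<a+b$, we have $\theta<\tau<1$ and $u'(\tau)=-c\,u(\tau)/(1-\tau)$. Therefore

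$$\partial_bF=u(\tau)+\frac{(a+b-\tau)\,u'(\tau)}c=u(\tau)\,\frac{1-a-b}{1-\tau}=\rho^{-c}\,(1-a-b)\,(1-\tau)^{-1/k}.$$

This lies in $[0,1]$ and decreases in $a$. Its derivative in $b$ is

$$\rho^{-c}(1-\tau)^{-1/k}\Big[-1+\frac1{k-1}\cdot\frac{1-a-b}{1-\tau}\Big]\le0.$$

The two expressions for $\partial_bF$ agree on the line $a+b=(b+\delta)/c$. As $b\downarrow b_0$, the derivative tends to $\min\{1,(1-a-b_0)/\rho\}$, which is at most the limit in Case 1. So it does not increase across $b=b_0$.

**Case 3:** $a<a_0$. For $b<1-a_0$, we have $\partial_bF(a,b)=\partial_bF(a_0,b)$. For $b>1-a_0$, the derivative is zero. The required properties follow from Cases 1 and 2. ∎
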